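# Optimal Almost Sure Rates of Mass-Preserving Social Sampling under Vanishing Distortion

Claude

*Autonomous unpublished manuscript*

**Abstract.** In distributed social sampling, agents learn the average of their initial opinion distributions by exchanging single random opinions. The law from which an agent samples may differ from its estimate by a distortion $\epsilon_k$ that tends to zero. The known error bounds have order $\sqrt{\delta_k}$, where $\delta_k$ is the step size. We determine how far the distortion can improve them, for the mass-preserving algorithm on independent, doubly stochastic networks that are jointly connected in the mean. Suppose that both sequences satisfy monotonicity conditions, that $k\delta_k$ is eventually large enough, and that $\epsilon_k\gg\sqrt{\delta_k\log k}$. Then the best almost sure order of the error is $\delta_k\log k/\epsilon_k$. The lower bound holds for every sampling rule, even a centralized one, unless the target is a point mass. It is attained from every initial condition by a rule without memory, in which all agents add the same travelling sawtooth wave to their sampling probabilities. For two opinions, we also show that monotone memoryless rules with vanishing distortion can have error $o(\sqrt{\delta_k})$ only on a null set of targets.

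**Index Terms.** Social sampling; opinion formation; stochastic approximation; random networks; lower bounds; superefficiency

## I. Introduction

People who discuss many alternatives rarely report a whole distribution of preferences. They mention one alternative at a time. Sarwate and Javidi [1] modelled this by *social sampling*: each agent keeps an estimate $Q_{i,k}$ of the opinion histogram of the network, and sends one random opinion per round. In the mass-preserving version, an agent subtracts what it sends and adds what it receives. The mean square error bound in [1] has the order of the step size $\delta_k$.

Liu, He and Fang [2] studied the algorithm on random directed networks. They let the sampling law $P_{i,k}$ be a function of the estimate, chosen by the designer. Their consistency result requires only $\|P_k-Q_k\|\to0$ (their condition A3). Their central limit theorem, at the scale $\sqrt{\delta_k}$, requires $\|P_k-Q_k\|=o(\delta_k)$ (their condition A3′). For the step sizes of [2], this scale is at best $k^{-1/2}$. We ask what can be gained in the range between the two conditions.

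Related work gives little reason to expect a gain. Linear consensus over noisy links fluctuates at the same scale [3]. So does consensus in which states pass through a fixed increasing function before transmission [4]. Randomized quantizers for average-preserving consensus [5], [6] are designed to be unbiased. Encoders and decoders with internal states can give exponential convergence [7], but they replace the algorithm by a different one.

The closest ideas come from sequential design. Efron's biased coin [8] and the self-balancing sampler of McNulty and Raban [9] distort sampling probabilities in order to reduce the error of empirical frequencies from $k^{-1/2}$ to $k^{-1}$. They steer by the accumulated deviation from a known target. In the setting of [2] the target is unknown, and a sampling function sees only the current estimate of one agent.

This paper makes three contributions. All concern the mass-preserving algorithm under the conditions of Section III.

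(i) If the distortion is at most $\epsilon_k$ and the target is not a point mass, the error exceeds a constant times $\delta_k\log k/\epsilon_k$ infinitely often, almost surely. The rule may know the target and the entire past.

(ii) We construct a memoryless rule that attains this order for every initial condition, when $\epsilon_k\gg\sqrt{\delta_k\log k}$ and $k\delta_k$ is eventually large. Consequently, for any $\omega_k\to\infty$, suitable step sizes and a rule satisfying A3 give error $o(\omega_k\log k/k)$, without knowledge of the network. The factor $\omega_k$ cannot be removed.

(iii) For two opinions and almost every target, we bound the error from below in terms of the total variation of the sampling functions. Our rule attains this bound too. Monotone sampling functions with vanishing distortion cannot improve on the scale $\sqrt{\delta_k}$ at these targets.

Moving noisy particles with a travelling periodic force is familiar from Brownian motors [10]. We combine this idea with conservation of mass, which turns transport into contraction. Result (iii) is in the spirit of Le Cam's theorem that superefficiency occurs only on null sets [11].

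Section II collects tools, and Section III states the problem. Section IV contains the lower bounds and Section V the construction. Section VI gives an example, and Section VII concludes.

### A. Notations

We write $\Delta$ for the probability simplex in $\mathbb R^M$ and $\mathbf e_1,\dots,\mathbf e_M$ for its vertices. The maximum norm is $\|\cdot\|$, and the Euclidean or spectral norm is $\|\cdot\|_2$. The all-ones vector is $\mathbf 1$, and $\bar z$ is the mean of the entries of $z$. Scalar functions act on vectors entrywise. We put $y^-=\max(-y,0)$, and write $a_k\asymp b_k$ if $a_k=O(b_k)$ and $b_k=O(a_k)$. Logarithms are natural.

## II. Preliminaries

### A. Graph Theory

We call $L=I-W$ a *Laplacian* if $W=[w_{ij}]$ is doubly stochastic. Symmetry is not assumed. Then $L\mathbf 1=0$, $\mathbf 1^\top L=0$, $\|L\|_2\le2$, and

$$\|Lz\|\le\max_iz_i-\min_iz_i\le2\|z\|,\qquad z^\top Lz=\tfrac12\sum_{i,j}w_{ij}(z_i-z_j)^2 .$$

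We say that $L$ has *gap* $\lambda$ if $z^\top Lz\ge\lambda\|z-\bar z\mathbf 1\|_2^2$ for all $z$.

**Lemma 2.1.** *Let $L$ be a Laplacian, and let $\phi:\mathbb R\to\mathbb R$ be continuous and nondecreasing.*

*(a) $\phi(z)^\top Lz\ge0$ for all $z$.*

*(b) If $\phi$ has Lipschitz constant at most $1/h$, then $\|z-hL\phi(z)\|\le\|z\|$.*

*Proof.* Let $\Phi$ be a primitive of $\phi$. Convexity and Jensen's inequality give
$$-\phi(z)^\top Lz\le\sum_i\big(\Phi((Wz)_i)-\Phi(z_i)\big)\le0 .$$
For (b), the map $z\mapsto z-h\phi(z)+hW\phi(z)$ preserves the entrywise order and fixes constant vectors. ∎

### B. Martingale Tools

We use two standard facts [12]. The Azuma–Hoeffding inequality says that a sum $S$ of $\ell$ martingale differences bounded by $c$ satisfies $\mathbb P(|S|>t)\le2e^{-t^2/(2\ell c^2)}$. Lévy's Borel–Cantelli lemma says that events $G_i\in\mathcal G_i$, adapted to a filtration, occur infinitely often almost surely on the event $\{\sum_i\mathbb P(G_i\mid\mathcal G_{i-1})=\infty\}$.

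## III. Problem Setup

### A. Algorithm Formulation

There are $N\ge2$ agents and $M\ge2$ opinions. Agent $i$ starts from a deterministic $Q_{i,1}\in\Delta$, and the target is $\Pi=\frac1N\sum_iQ_{i,1}$. This includes the point-mass initial opinions of [1], [2]. The update is

$$Q_{i,k+1}=Q_{i,k}+\delta_k\Big(\sum_{j=1}^Nw^k_{ij}Y_{j,k}-Y_{i,k}\Big).\tag{1}$$

This is the case $\mathbf B_k=\mathbf I_N$ of [2], for which strong consistency is proved there.

Let $\mathcal F_k$ be the history before round $k$. The matrix $W_k=[w_{ij}^k]$ is independent of $\mathcal F_k$. A *sampling rule* is any choice of $\mathcal F_k$-measurable vectors $P_{i,k}\in\Delta$. Given $\mathcal F_k$, the variables $Y_{1,k},\dots,Y_{N,k},W_k$ are independent, and $Y_{i,k}=\mathbf e_m$ with probability $P^m_{i,k}$.

A rule is *memoryless* if $P_{i,k}$ is a deterministic function of $i$, $k$ and $Q_{i,k}$. The time index is already needed to evaluate $\delta_k$. The *error* and the *distortion* are

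$$\mathcal E_k=\max_i\|Q_{i,k}-\Pi\|,\qquad\mathcal D_k=\max_i\|P_{i,k}-Q_{i,k}\|.$$

Our lower bounds allow the estimates to leave $\Delta$. Our construction keeps them in $\Delta$.

### B. Assumptions

Put $L_k=I-\mathbb EW_k$.

**H1.** $0<\delta_k\le1/M$, the sequence $\delta_k$ is nonincreasing, $k\delta_k$ is nondecreasing, and $\delta_k\log k\to0$. We write $a_*=\lim k\delta_k\in(0,\infty]$.

**H2.** Every $W_k$ is doubly stochastic. There are an integer $T\ge1$ and $\lambda\in(0,1]$ such that $\frac1T\sum_{t=k}^{k+T-1}L_t$ has gap $\lambda$ for every $k$.

**H3.** $\epsilon_k\to0$, and there is $\beta\in(0,1/2)$ such that, for large $k$, the sequence $\epsilon_k$ is nonincreasing, $k^\beta\epsilon_k$ is nondecreasing, and $\epsilon_k\ge\sqrt{\delta_k\log k}$.

We seek the smallest almost sure order of $\mathcal E_k$ among rules with $\mathcal D_k\le\epsilon_k$ for large $k$. The relevant sequence is

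$$r_k=\frac{\delta_k\log k}{\epsilon_k}.$$

**Remark 3.1.** H1 holds for $\delta_k=\min(1/M,ak^{-\gamma})$ with $a>0$ and $0<\gamma\le1$. H2 follows from the network condition A2 of [2]. Indeed, suppose that the nonzero mean weights are at least $\tau$, and that any $T$ consecutive mean graphs have a strongly connected union. The Cauchy–Schwarz inequality along a path from the smallest to the largest entry of $z$ gives H2 with $\lambda=\tau/(2TN^2)$.

### C. Reduction to One Opinion

Fix an opinion $m$. Put $\theta=\Pi^m$, and define $x_k=(Q^m_{i,k}-\theta)_i$ and $p_k=(P^m_{i,k})_i$ in $\mathbb R^N$. Then

$$x_{k+1}=x_k-\delta_kL_kp_k+\delta_k\xi_k,\qquad\mathbf 1^\top x_k=0,\tag{2}$$

where $\xi_k=(W_k-I)(Y^m_{i,k})_i+L_kp_k$. We have $\mathbb E[\xi_k\mid\mathcal F_k]=0$ and $\|\xi_k\|\le2$.

The letter $s$ always denotes one of $2,4,8,\dots$, and *stage $s$* is the interval $[s,2s)$. A *window* is a subinterval of a stage. For $s\le k\le2s$, H1 gives $\delta_s/2\le\delta_k\le\delta_s$. Likewise, H3 gives $\epsilon_s/2\le\epsilon_k\le\epsilon_s$ when $s$ is large.

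**Lemma 3.1.** *Let H1 and H2 hold.*

*(a) On a window of length at least $T$, the weighted average $\sum\delta_kL_k/\sum\delta_k$ is a Laplacian with gap $\lambda/4$.*

*(b) Almost surely, for all large $s$,*

$$\Big\|\sum_{k=t}^{t'-1}\delta_k\xi_k\Big\|\le6\delta_s\sqrt{(t'-t)\log s}\qquad(s\le t<t'\le2s).\tag{3}$$

*Proof.* Disjoint blocks of length $T$ cover at least half of the window. The step sizes differ by a factor of at most two, and each $z^\top L_kz$ is nonnegative. This gives (a).

For a given coordinate and given $t,t'$, the bound in (3) fails with probability at most $2s^{-9/2}$. A union bound and the Borel–Cantelli lemma give (b). ∎

## IV. Lower Bounds

Both lower bounds rest on one observation. If the sampling probabilities stay within about $\mu$ of a deterministic sequence, they cannot offset the noise over $\mu^{-2}$ rounds. From time to time, the noise also has the same sign in logarithmically many such windows in a row.

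**Lemma 4.1.** *Let H1 and H2 hold, and let $0<\theta<1$. There are $c_1=c_1(\lambda,\theta)>0$ and $\mu_*=\mu_*(\lambda,\theta,T)>0$ with the following property.*

*Let $\mathcal S$ be a deterministic infinite set of stages. For each $s\in\mathcal S$, let $\bar\mu_s\in[\sqrt{3/s},\mu_*]$. Let $\pi_k\in\mathbb R^N$ and $\mu_k\ge0$ be deterministic, with $\sum_{k=s}^{2s-1}\mu_k\le s\bar\mu_s$. Consider the event that $p_{1,k}\to\theta$ and that $\|p_k-\pi_k\|\le\mu_k$ throughout all large stages in $\mathcal S$. Almost surely on this event,*

$$\max_{s\le k\le2s}|x_{1,k}|\ge c_1\frac{\delta_s\log(s\bar\mu_s^2)}{\bar\mu_s}\quad\text{for infinitely many }s\in\mathcal S .$$

*Proof.* See Appendix A. ∎

**Theorem 4.1 (Distortion bound).** *Let H1 and H2 hold, and suppose that $\Pi$ is not a vertex of $\Delta$. Consider any sampling rule.*

*(i) If H3 holds and, almost surely, $\mathcal D_k\le\epsilon_k$ for all large $k$, then*
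$$\limsup_{k\to\infty}\mathcal E_k/r_k\ge c\quad\text{a.s.},$$
*where $c>0$ depends only on $\lambda$, $\Pi$ and $\beta$.*

*(ii) If $\mathcal D_k\to0$ almost surely, then $\limsup_k\mathcal E_k/(\delta_k\log k)=\infty$ almost surely.*

*Proof.* Choose an opinion with $0<\theta<1$, and take $\pi_k=\theta\mathbf 1$.

(i) By H3, $r_k\le\epsilon_k$ for large $k$. On the event $\{\limsup\mathcal E_k/r_k<1\}$, we therefore have $\|p_k-\theta\mathbf 1\|\le2\epsilon_k$ eventually. Apply Lemma 4.1 to all large stages, with $\mu_k=\bar\mu_s=2\epsilon_s$. By H3,
$$\log(s\bar\mu_s^2)\ge(1-2\beta)\log s-O(1).$$
Also, $r_k\le4r_s$ for $s\le k\le2s$. Hence the limit superior is almost surely at least $c_1(1-2\beta)/8$ on this event. Take $c=\min\{1,c_1(1-2\beta)/8\}$.

(ii) On the event that the limit superior is finite, $p_k\to\theta\mathbf 1$. For each large integer $j$, apply Lemma 4.1 with $\mu_k=\bar\mu_s=1/j$. It shows that the limit superior is almost surely at least $c_1j$ on this event. So the event is null. ∎

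A memoryless rule has a second limitation. To correct an error, its sampling function must vary appreciably near the target. The total variation limits the set of targets at which it can do so.

**Theorem 4.2 (Variation bound).** *Let $M=2$, and let H1 hold. Let $P^1_{i,k}=f_{i,k}(Q^1_{i,k})$, where $f_{i,k}:\mathbb R\to[0,1]$ is deterministic and has total variation at most $V_k$. Assume that $V_k\ge1$, that $V_k\delta_k\log k\to0$, and that $V_k/V_{k'}$ is bounded over $k/2\le k'\le2k$. Put*

$$\varrho_k=\sqrt{\frac{\delta_k\log(3+k\delta_kV_k)}{V_k}} .$$

*There is a Lebesgue null set $Z$ with the following property. For every network satisfying H2 and every initial condition with $\Pi^1\in(0,1)\setminus Z$, if $\mathcal D_k\to0$ almost surely, then*
$$\limsup_{k\to\infty}\mathcal E_k/\varrho_k>0\quad\text{a.s.}$$

*Proof.* Uniformly over $s\le k\le2s$, we have $\varrho_k\asymp\varrho_s$ and $V_k\le C_0V_s$ for a constant $C_0$.

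Fix $t>0$. For $k$ in stage $s$, let $\mu_k(\theta)$ be the sum over $i$ of the variation of $f_{i,k}$ on $[\theta-t\varrho_s,\theta+t\varrho_s]$. Each summand is an increment of a nondecreasing function whose total increase is at most $V_k$. Hence

$$\int_{\mathbb R}\mu_k(\theta)\,d\theta\le2NC_0t\,\varrho_sV_s .$$

Put $K_0=(1+3/\delta_1)^{1/2}$ and $\bar\mu_s=K_0\varrho_sV_s$. Then $\bar\mu_s\to0$. Since $s\delta_sV_s\ge\delta_1$, we also have $s\bar\mu_s^2\ge3+s\delta_sV_s$.

By Markov's inequality, the set of $\theta$ with $\sum_{k=s}^{2s-1}\mu_k(\theta)>s\bar\mu_s$ has measure at most $2NC_0t$. Let $Z_t$ be the set of $\theta$ for which this inequality holds at all large $s$. Fatou's lemma gives the same bound for the measure of $Z_t$. Thus $Z=\bigcap_{j\ge1}Z_{1/j}$ is null.

Let $\theta=\Pi^1\notin Z$, and choose $t$ with $\theta\notin Z_t$. The stages with $\sum\mu_k(\theta)\le s\bar\mu_s$ form an infinite set $\mathcal S$. Put $\pi_k=(f_{i,k}(\theta))_i$. On the event $\{\mathcal E_k=o(\varrho_k)\}$, we almost surely have $p_{1,k}\to\theta$, and $\|p_k-\pi_k\|\le\mu_k(\theta)$ eventually. By Lemma 4.1, almost surely on this event,

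$$\max_{s\le k\le2s}\mathcal E_k\ge\frac{c_1\delta_s\log(3+s\delta_sV_s)}{K_0\varrho_sV_s}=\frac{c_1}{K_0}\varrho_s$$

for infinitely many $s$. So the event is null. ∎

Taking $V_k=1$ gives the following.

**Corollary 1 (Monotone rules).** *Let $M=2$, and let H1 and H2 hold. Fix a memoryless rule whose sampling functions are monotone and whose distortion tends to zero almost surely. For almost every target, $\limsup_k\mathcal E_k/\sqrt{\delta_k}>0$ almost surely.*

**Remark 4.1.** Theorem 4.1 applies to point-mass initial opinions whenever the agents do not all agree. Such opinions give rational targets, about which Theorem 4.2 makes no assertion. Both theorems concern the iterates of (1). They do not restrict other estimators computed from the messages.

## V. An Optimal Rule without Memory

We first record a bound that holds for every rule.

**Lemma 5.1.** *Let H1–H3 hold. Let $n\ge\max(N,4/\lambda)$ and $a_*>13n$. Suppose that, almost surely, $\mathcal D_k\le\epsilon_k$ for all large $k$. Then, almost surely, for all large $s$,*
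$$\max_{s\le k\le2s}\mathcal E_k\le10^4n^3\epsilon_s .$$

*Proof.* See Appendix B. ∎

If $\epsilon_k\asymp\sqrt{\delta_k\log k}$, then $\epsilon_k\asymp r_k$, and this bound already matches Theorem 4.1. We therefore strengthen H3.

**H3′.** H3 holds, and $\epsilon_k^2/(\delta_k\log k)\to\infty$.

### A. The Sampling Function

Suppose that the sampling function has a steep upward ramp. Agents below the ramp send the opinion less often than agents above it, so mass flows towards them. A ramp that moves slowly upwards therefore pushes the lowest estimates ahead of it. The average stays at $\theta$. By the time the ramp reaches $\theta$, all estimates must be close to $\theta$, although nobody knows when this happens.

A sawtooth wave supplies such ramps at short intervals while keeping the distortion small. Its falling parts spread the estimates, but only by a bounded factor between two ramps. A periodic wave cannot distinguish estimates that differ by a period, so we add a longer wave to bring them together first.

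Fix an integer $n\ge2$, which will bound $N$ and $4/\lambda$. Define the constants

$$b=\frac1{16n^2},\quad v=b^2,\quad\Gamma=e^{4/b},\quad B=4(n+1)\Gamma,\quad B'=(B+2)\Gamma,\quad\kappa=\frac b{B'},$$

$$\eta=v\kappa,\quad D=4\cdot10^4Mn^3,\quad G=2D+4,\quad K=\frac{14000\,G^2}{\eta^3},\quad a_0=\frac{20D}v .$$

In stage $s$, the amplitude, the ramp width and the short period are

$$A=\frac{\epsilon_{2s}}{2M},\qquad\sigma=\frac{K\delta_s\log s}A,\qquad\Lambda_1=\frac\sigma\kappa .$$

The long period $\Lambda_2$ is the least integer multiple of $\Lambda_1$ that is at least $4DA$. Call the stage *admissible* if

$$\Lambda_1\le A\le1\qquad\text{and}\qquad s\delta_s\ge a_0 .$$

In that case $\delta_s\le\sigma\le\Lambda_1/4$ and $\Lambda_2\le5DA$. Under H3′ and $a_*>a_0$, all large stages are admissible.

Let $\psi(y)=\max\{-1,\min(0,y/\sigma)\}$. For $\Lambda\ge4\sigma$, let $g_\Lambda$ be the continuous $\Lambda$-periodic function with

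$$g_\Lambda(y)=\psi(y)-y/\Lambda\qquad(-\Lambda\le y\le\Lambda-\sigma).\tag{4}$$

It takes values in $[-1,0]$. The function $g_\Lambda(y)+y/\Lambda$ is a nondecreasing staircase. It rises by one on each ramp $[l\Lambda-\sigma,l\Lambda]$, $l\in\mathbb Z$, and is constant between ramps. Both functions are $1/\sigma$-Lipschitz.

In an admissible stage, put

$$f_k(q)=q+A\,g_{\Lambda_2}(q-u_k)+bA\,g_{\Lambda_1}(q-u_k),\qquad u_k=vA\sum_{t=s}^{k-1}\delta_t .\tag{5}$$

Then $q-2A\le f_k(q)\le q$. In the other stages, put $f_k(q)=q$.

For $q\in\Delta$, let $m^*$ be the largest index with $q^{m^*}\ge\delta_k$. It exists because $\delta_k\le1/M$. Every agent uses $P_{i,k}=F_k(Q_{i,k})$, where

$$F_k^m(q)=\begin{cases}\max\{f_k(q^m),0\},&m\ne m^*,\ q^m\ge\delta_k,\\[2pt]0,&q^m<\delta_k,\\[2pt]1-\sum_{m'\ne m^*}F_k^{m'}(q),&m=m^*.\end{cases}\tag{6}$$

As in the censoring scheme of [1], an opinion of mass below $\delta_k$ is never sent. So the estimates remain in $\Delta$. In an admissible stage, $0\le q^m-F^m_k(q)\le2A$ for $m\ne m^*$. Hence $\mathcal D_k\le2MA\le\epsilon_k$ in all large admissible stages.

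### B. Analysis of One Stage

Assume H1, H2 and $\max(N,4/\lambda)\le n$, and fix an opinion. Let $\ell$ be the power of two with

$$\frac{576\log s}{\eta^2A^2}\le\ell<\frac{1152\log s}{\eta^2A^2}.\tag{7}$$

Call an admissible stage *typical* if $\ell\ge T$, the noise bound (3) holds, and

$$\|x_k\|\le DA\quad(s\le k\le2s),\qquad p_k=f_k(\theta\mathbf 1+x_k)\quad(s\le k<2s).\tag{8}$$

The next three lemmas are deterministic statements about a typical stage. The first describes the process observed once every $\ell$ rounds. For $0\le j\le J=s/\ell$, put
$$z_j=x_{s+j\ell},\qquad U_j=u_{s+j\ell}-\theta ,$$
where the formula for $u_k$ in (5) is extended to $k=2s$. For $j<J$, let $h_j=A\sum\delta_k$, summed over the window $[s+j\ell,s+(j+1)\ell)$. Thus $U_{j+1}=U_j+vh_j$.

**Lemma 5.2.** *In a typical stage, $J$ is an integer. There are Laplacians $\hat L_j$ with gap $1/n$, and vectors $\zeta_j$ with $\|\zeta_j\|\le\eta$, such that*

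$$z_{j+1}=z_j-h_j\big(\hat L_j\phi_j(z_j)+\zeta_j\big),\tag{9}$$

*where $\phi_j(z)=z/A+g_{\Lambda_2}(z-U_j)+b\,g_{\Lambda_1}(z-U_j)$. Moreover,*

$$\|z_{j+1}-z_j\|+vh_j\le Gh_j,\qquad h_j\le\frac{\eta\sigma}{12G^2}.\tag{10}$$

*Proof.* See Appendix C. ∎

**Lemma 5.3 (Spreading).** *If $j\ge j_0$ and $U_j-U_{j_0}\le2\Lambda_1$, then $\|z_j\|\le\Gamma(\|z_{j_0}\|+2\sigma)$.*

*Proof.* Since $\Lambda_2\ge A$, the function $\phi_j(z)+bz/\Lambda_1$ is nondecreasing. Its Lipschitz constant is at most $3/\sigma\le1/h_j$. Lemma 2.1(b) and (9) give
$$\|z_{j+1}\|\le(1+2bh_j/\Lambda_1)\|z_j\|+\eta h_j .$$
The steps $h_j$ in question sum to at most $2\Lambda_1/v$. Iterate the inequality, and use $e^{4b/v}=\Gamma$ and $2\eta\Lambda_1/v=2\sigma$. ∎

The factor $\Gamma$ does not depend on the steepness of the ramps. The next lemma shows that a passing ramp reduces the error to the order of its own width. This is why sufficiently narrow ramps overcome the spreading.

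**Lemma 5.4 (Sweeping).** *Let $(\Lambda,R)$ be either $(\Lambda_1,b\Lambda_1)$ or $(\Lambda_2,DA)$. Suppose that $U_J-U_{j_0}\ge2\Lambda$, and that $\|z_j\|\le R$ whenever $0\le U_j-U_{j_0}\le2\Lambda$. Then some $j_2>j_0$ satisfies*
$$U_{j_2}-U_{j_0}\le2\Lambda\qquad\text{and}\qquad\|z_{j_2}\|\le2n\sigma .$$

*Proof.* In both cases $R$, $\sigma$ and $vh_j$ are at most $\Lambda/4$.

*Step 1: following one ramp.* Choose $l\in\mathbb Z$ so that $t_j=U_j+l\Lambda$ satisfies $t_{j_0}\in[-3\Lambda/2,-\Lambda/2)$. The point $t_j$ is the upper end of a ramp. Let $j_1$ be the first index with $t_j\ge-\Lambda/2$, and $j_2$ the first with $t_j>0$. Both exist, and
$$t_{j_1}\le-\Lambda/4,\qquad U_{j_2}-U_{j_0}\le7\Lambda/4 .$$

Put $y_j=z_j-t_j\mathbf 1$. The entries of $y_{j_1}$ are nonnegative. For $j_1\le j<j_2$, the entries of $y_j$ lie in $[-\Lambda/4,3\Lambda/4]$, where (4) applies. We claim that, for these $j$,

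$$y_{j+1}=y_j-h_j\big(\alpha\hat L_j\psi(y_j)+\chi\hat L_jy_j+\zeta_j'\big),\qquad\|\zeta'_j\|\le4\alpha b,\tag{11}$$

with $\alpha\ge b$ and $\chi=1/A-1/\Lambda_2\ge0$.

If $\Lambda=\Lambda_2$, take $\alpha=1$. The short wave contributes a remainder of norm at most $b$ to $\hat L_j\phi_j(z_j)$.

If $\Lambda=\Lambda_1$, note that every ramp of the long wave is also a ramp of the short wave. On the range considered, the staircase of the long wave is therefore either a constant or a constant plus $\psi(y)$. Accordingly, take $\alpha=b$ or $\alpha=1+b$. The remainder is $-(b/\Lambda_1)\hat L_jz_j$, which has norm at most $2b^2$.

In both cases $\zeta'_j$ is the remainder plus $\zeta_j+v\mathbf 1$. Since $\eta\le v=b^2\le\alpha b$, this proves (11).

*Step 2: the deficit behind the ramp.* Let $\Psi(y)=\int_0^y\psi$, and put $\mathcal V_j=\sum_i\Psi(y_{i,j})$. The function $\Psi$ is nonnegative and 1-Lipschitz, and its derivative is $1/\sigma$-Lipschitz. It vanishes on $[0,\infty)$ and is at most $\sigma/2$ on $[-\sigma,\infty)$. Also, $\Psi(y)\ge y^--\sigma/2$.

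We have $\mathcal V_{j_1}=0$. We show by induction that $\mathcal V_j\le N\sigma$ up to $j=j_2$.

If $\mathcal V_j\le N\sigma/2$, then (10) gives $\mathcal V_{j+1}\le\mathcal V_j+NGh_j\le N\sigma$.

Otherwise, some entry of $y_j$ is below $-\sigma$. Another entry is nonnegative, because $\mathbf 1^\top z_j=0$ and $t_j\le0$. So $\psi(y_j)$ has both an entry $-1$ and an entry $0$, and
$$\psi(y_j)^\top\hat L_j\psi(y_j)\ge\frac1{2n}.$$
Lemma 2.1(a) gives $\psi(y_j)^\top\hat L_jy_j\ge0$. By Taylor's inequality, (10) and (11),

$$\mathcal V_{j+1}-\mathcal V_j\le h_j\Big(-\frac\alpha{2n}+4n\alpha b+\frac{nG^2h_j}{2\sigma}\Big)\le\alpha h_j\Big(-\frac1{2n}+5nb\Big)<0 .$$

This completes the induction.

*Step 3: conservation of mass.* Since $t_{j_2}>0$,
$$\sum_iz_{i,j_2}^-\le\sum_iy_{i,j_2}^-\le\mathcal V_{j_2}+N\sigma/2\le2n\sigma .$$
The entries of $z_{j_2}$ sum to zero, so its maximum norm is at most the sum of their negative parts. ∎

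### C. The Rate of Convergence

**Theorem 5.1 (Optimal rate).** *Let H1 and H3′ hold. Fix $n\ge2$, and suppose that $a_*>a_0$, where $a_0=O(Mn^7)$ is defined above. The memoryless rule (6) keeps all estimates in $\Delta$ and has $\mathcal D_k\le\epsilon_k$ for all large $k$. For every network satisfying H2 with $\max(N,4/\lambda)\le n$, and for every initial condition,*

$$\limsup_{k\to\infty}\frac{\epsilon_k\,\mathcal E_k}{\delta_k\log k}\le C(n,M):=16M^2B'K\qquad\text{a.s.}$$

*Proof.* The first two claims were checked after (6). Lemma 5.1 therefore applies. Since $\epsilon_s\le4MA$, it gives $\mathcal E_k\le DA$ on $[s,2s]$ for all large $s$, almost surely. In particular, $\mathcal E_k\to0$.

An opinion outside the support of $\Pi$ has mass zero at all times, by nonnegativity and conservation. So for large $k$, every agent's index $m^*$ is the last opinion in the support. Fix any other opinion $m$ in the support. Eventually $Q^m_{i,k}\ge2A\ge\delta_k$ for all $i$, so (8) holds. We also have Lemma 3.1(b), and $\ell\ge\log s$. Thus, almost surely, all large stages are typical.

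We prove two statements about a typical stage:

(a) If $\|x_s\|\le B\sigma$, then $\|x_k\|\le2B'\sigma$ for $s\le k\le2s$.

(b) In all cases, $\|x_{2s}\|\le B\sigma/2$.

Call an index $j$ *tight* if $\|z_j\|\le2n\sigma$. Suppose that $\|z_{j_0}\|\le B\sigma$, which holds in particular if $j_0$ is tight. By Lemma 5.3,
$$\|z_j\|\le B'\sigma=b\Lambda_1\qquad\text{whenever }0\le U_j-U_{j_0}\le2\Lambda_1 .$$
If $U_J-U_{j_0}\ge2\Lambda_1$, Lemma 5.4 gives a later tight index in this range. Repeating the argument shows that $\|z_j\|\le B'\sigma$ for all $j\ge j_0$. Within a window, $x_k$ moves by at most $Gh_j\le\sigma$; see (14) in Appendix C. Taking $j_0=0$ proves (a).

For (b), admissibility gives
$$U_J-U_0\ge vAs\delta_s/2\ge10DA\ge2\Lambda_2 .$$
By (8) and Lemma 5.4 for the long wave, a tight index exists. Let $j_0$ be the last one. The preceding paragraph shows that $U_J-U_{j_0}<2\Lambda_1$. Lemma 5.3 now gives $\|z_J\|\le\Gamma(2n+2)\sigma=B\sigma/2$.

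The value of $\sigma$ in stage $2s$ is at least half its value in stage $s$. So (b) for one stage supplies the hypothesis of (a) for the next. Therefore $\|x_k\|\le2B'\sigma$ in all large stages.

The error in opinion $m^*$ is minus the sum of the other errors, so $\mathcal E_k\le2MB'\sigma$. Finally, $\sigma\le8MKr_k$ throughout the stage. ∎

The dependence of the rule on $n$ can be removed at an arbitrarily small cost.

**Corollary 2 (The limit under vanishing distortion).** *Let H1 hold with $a_*=\infty$, and let $\rho_k/(\delta_k\log k)\to\infty$. There is a memoryless rule with $\mathcal D_k\to0$, depending only on $M$ and these two sequences, such that*
$$\mathcal E_k=o(\rho_k)\quad\text{a.s.}$$
*for every $N$, every network satisfying H2, and every initial condition. On such a network, no rule with $\mathcal D_k\to0$ almost surely achieves $\mathcal E_k=O(\delta_k\log k)$ with positive probability, unless $\Pi$ is a vertex.*

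*Proof.* The last claim is Theorem 4.1(ii). For the first, we may assume $\rho_k>0$. Put
$$\tau_j=\max\big\{(\delta_j\log j/\rho_j)^{1/2},(\delta_j\log j)^{1/4}\big\},\qquad\epsilon_k=\sup_{j\ge2}\ \tau_j\min\{1,(j/k)^{1/4}\}.$$
Then H3′ holds with $\beta=1/4$, and $\rho_k/r_k\to\infty$.

In stage $s$, use (6) with $n=n(s)$. Let $n(s)$ be nondecreasing and tend to infinity so slowly that all large stages are admissible and
$$C(n(s),M)=o\Big(\inf_{k\ge s}\rho_k/r_k\Big).$$

For a fixed network, $n(s)\ge\max(N,4/\lambda)$ eventually. Lemma 5.1, applied with the fixed value $\max(N,4/\lambda)$, again shows that all large stages are typical. Statements (a) and (b) each concern a single stage, so they still hold. Since $B$ and $K$ increase with $n$, statement (b) still supplies the hypothesis of (a) in the next stage. Hence $\mathcal E_k\le C(n(s),M)r_k$ in all large stages, which is $o(\rho_k)$. ∎

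Given $\omega_k\to\infty$, choose step sizes satisfying H1 with $k\delta_k\to\infty$ and $k\delta_k=o(\omega_k)$. Corollary 2 then gives error $o(\omega_k\log k/k)$. Since H1 implies $\delta_k\ge\delta_1/k$, Theorem 4.1(ii) excludes $O(\log k/k)$.

**Remark 5.1.** For $M=2$, the sampling function $q\mapsto F_k^1(q,1-q)$ has total variation $O(A/\Lambda_1)$. This is $O(V_k)$ with $V_k=\epsilon_k^2/(\delta_k\log k)$. For this $V_k$, H3′ gives $\log(3+k\delta_kV_k)\asymp\log k$, and so $\varrho_k\asymp r_k$. Thus the same rule attains the orders in both Theorem 4.1 and Theorem 4.2.

**Remark 5.2.** Under our rule $P_{i,k}\to\Pi$, so the messages have the same limiting covariance as under undistorted sampling. Yet $\mathcal E_k/\sqrt{\delta_k}\to0$ almost surely whenever $\epsilon_k\gg\sqrt{\delta_k}\log k$. Condition A3′ in the central limit theorem of [2] therefore cannot be replaced by A3.

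## VI. An Example

Let $\delta_k=\min(1/M,k^{-\gamma})$ with $0<\gamma<1$. Take any network satisfying H2 and any target that is not a vertex. Here $a_*=\infty$. We say that the error has *order* $\rho_k$ if $0<\limsup\mathcal E_k/\rho_k<\infty$ almost surely.

If $\mathcal D_k=O(k^{-\gamma/2})$, apply Theorem 4.1 and Lemma 5.1 with $\epsilon_k=\sqrt{\delta_k\log k}$. They show that every such rule has order $k^{-\gamma/2}\sqrt{\log k}$.

If the allowed distortion is $k^{-\beta}$ with $0<\beta<\gamma/2$, Theorems 4.1 and 5.1 show that the best order is $k^{\beta-\gamma}\log k$.

The simulation in [2] uses $\gamma=3/4$. For that step size, the results are as follows.

| Allowed distortion | Best order of the error |
|---|---|
| $k^{-3/8}$ | $k^{-3/8}\sqrt{\log k}$ |
| $k^{-1/4}$ | $k^{-1/2}\log k$ |
| $k^{-1/8}$ | $k^{-5/8}\log k$ |
| $1/\log k$ | $k^{-3/4}\log^2k$ |

## VII. Conclusions

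Under H1, H2 and H3′, and with $k\delta_k$ eventually large enough, the best almost sure order of the error in (1) is $\delta_k\log k/\epsilon_k$ for every target other than a point mass. A common memoryless sampling function attains it. Memory, central control and knowledge of the target can improve only the constant.

The result is asymptotic. Our constant is $M^4e^{O(n^2)}$, and we make no claim about practical time horizons. We leave open whether a memoryless rule can attain the same order at every target with a constant polynomial in $N$ and $1/\lambda$.

## Appendix A. Proof of Lemma 4.1

*Step 1: one window.* Put $\vartheta=\min(\theta,1-\theta)$. Conditioning on $W_k$ and using the independence of the messages, we get
$$\mathbb E[\xi_{1,k}^2\mid\mathcal F_k]\ge\mathbb E\big[(1-w_{11}^k)^2\big]\,p_{1,k}(1-p_{1,k})\ge(L_k)_{11}^2\,p_{1,k}(1-p_{1,k}).$$

Let $\xi'_k=\xi_{1,k}$ if $|p_{1,k}-\theta|\le\vartheta/2$. Otherwise let $\xi_k'$ be an independent fair sign, enlarging the filtration accordingly. These are martingale differences bounded by $2$, with conditional variance at least $\vartheta(L_k)_{11}^2/4$.

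Apply H2 to the first coordinate vector. It shows that the average of $(L_k)_{11}$ over any $T$ consecutive rounds is at least $\lambda/2$. Hence $\sum(L_k)_{11}^2\ge\ell\lambda^2/8$ over a window $[t,t+\ell)$ with $\ell\ge T$. For such a window, put
$$S=\frac1{\delta_s\sqrt\ell}\sum_{k=t}^{t+\ell-1}\delta_k\xi'_k .$$

Conditionally on $\mathcal F_t$, we have $\mathbb ES=0$ and $\mathbb ES^2\ge\vartheta\lambda^2/128$. The Azuma–Hoeffding inequality gives $\mathbb ES^4\le256$. Hölder's inequality, $\mathbb ES^2\le(\mathbb E|S|)^{2/3}(\mathbb ES^4)^{1/3}$, then bounds $\mathbb E|S|$ from below. The positive and negative parts of $S$ each have mean $\mathbb E|S|/2$. Applying the Paley–Zygmund inequality to both, we obtain $c_0=c_0(\lambda,\theta)\in(0,1/e]$ with

$$\mathbb P(S\ge c_0\mid\mathcal F_t)\ge c_0,\qquad\mathbb P(S\le-c_0\mid\mathcal F_t)\ge c_0 .\tag{12}$$

*Step 2: runs of windows.* Take $\mu_*=c_0/(16\sqrt T)$. For $s\in\mathcal S$, put
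$$X=s\bar\mu_s^2\ge3,\qquad\ell=\Big\lfloor\Big(\frac{c_0}{16\bar\mu_s}\Big)^2\Big\rfloor\ge T,\qquad\nu=\Big\lceil\frac{\log X}{2\log(1/c_0)}\Big\rceil .$$
Then $1\le\nu\le\sqrt X$, $c_0^\nu\ge c_0/\sqrt X$ and $s/\ell\ge X$.

A *run* consists of $\nu$ consecutive windows of length $\ell$. Place $\lfloor s/(\nu\ell)\rfloor$ disjoint runs in the stage. Their number is at least $s/(2\nu\ell)\ge\sqrt X/2$. At least half of them satisfy

$$\sum_{k\in\text{run}}\mu_k\le4\nu\ell\bar\mu_s\le c_0\nu\sqrt\ell/4 .\tag{13}$$

Keep only these runs. For each, choose a deterministic sign $\varsigma$ such that
$$-\varsigma\sum_{k\in\text{run}}\delta_k(L_k\pi_k)_1\ge0 .$$
Call the run *successful* if $\varsigma S\ge c_0$ in all its windows. By (12), the conditional probability of success given the past is at least $c_0^\nu$. These lower bounds sum to at least $c_0/4$ in each stage of $\mathcal S$. By Lévy's lemma, almost surely infinitely many runs are successful.

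*Step 3: the displacement.* On the event in the lemma, $\xi'_k=\xi_{1,k}$ for large $k$. By (2) and (13), over every sufficiently late successful run, $\varsigma x_{1,k}$ increases by at least
$$c_0\nu\delta_s\sqrt\ell-2\delta_s\sum_{k\in\text{run}}\mu_k\ge c_0\nu\delta_s\sqrt\ell/2 .$$
At one end of the run, $|x_{1,k}|$ is at least half of this. Since $\sqrt\ell\ge c_0/(32\bar\mu_s)$, the lemma holds with $c_1=c_0^2/(256\log(1/c_0))$. ∎

## Appendix B. Proof of Lemma 5.1

Fix an opinion, and write (2) as
$$x_{k+1}=(I-\delta_kL_k)x_k+\delta_k(\xi_k-L_kd_k),\qquad d_k=p_k-\theta\mathbf 1-x_k .$$
Eventually $\|d_k\|\le\epsilon_k$. The products
$$\Phi(t',t)=(I-\delta_{t'-1}L_{t'-1})\cdots(I-\delta_tL_t)$$
are deterministic and doubly stochastic.

For large $s$, let $\ell$ be the power of two with $1/(16n)<\ell\delta_s\le1/(8n)$. Then $\ell\ge T$, and the stage splits into $s/\ell\ge8ns\delta_s\ge100n^2$ windows of length $\ell$.

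On one window $[t,t+\ell)$, put $h=\sum\delta_k$, so that $1/(32n)\le h\le1/(8n)$. Let $\hat L$ be the weighted average in Lemma 3.1(a), which has gap $1/n$. Expanding the product gives
$$\|\Phi(t+\ell,t)-(I-h\hat L)\|_2\le e^{2h}-1-2h\le3h^2 .$$
For $z\perp\mathbf 1$, we have $\|(I-h\hat L)z\|_2^2\le(1-2h/n+4h^2)\|z\|_2^2$. Therefore
$$\|\Phi(t+\ell,t)z\|_2\le\Big(1-\frac hn+5h^2\Big)\|z\|_2\le\Big(1-\frac1{100n^2}\Big)\|z\|_2 .$$

For $t<t'\le t+\ell$,
$$x_{t'}=\Phi(t',t)x_t+\sum_{k=t}^{t'-1}\delta_k\Phi(t',k+1)(\xi_k-L_kd_k).$$
The proof of Lemma 3.1(b) applies to the terms containing $\xi_k$, because the matrices are deterministic and stochastic. Almost surely, in all large stages, their sum has norm at most $6\delta_s\sqrt{\ell\log s}\le6\epsilon_s$. The terms containing $d_k$ contribute at most $2h\epsilon_s\le\epsilon_s$. So the whole sum has Euclidean norm at most $7\sqrt n\,\epsilon_s$.

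Iterating over the windows gives
$$\|x_{2s}\|_2\le e^{-1}\|x_s\|_2+700n^{5/2}\epsilon_s,\qquad\max_{s\le k\le2s}\|x_k\|_2\le\|x_s\|_2+707n^{5/2}\epsilon_s .$$
Since $\epsilon_s\le2\epsilon_{2s}$, the first inequality yields
$$\limsup_s\frac{\|x_s\|_2}{\epsilon_s}\le\frac{1400n^{5/2}}{1-2/e}<5400n^{5/2}.$$
The second inequality completes the proof. ∎

## Appendix C. Proof of Lemma 5.2

By (7) and the definitions of $\sigma$ and $K$,
$$h_j\le A\ell\delta_s\le\frac{1152\,\sigma}{K\eta^2}\le\frac{\eta\sigma}{12G^2}.$$
In particular $A\ell\delta_s\le A$, so $\ell\le1/\delta_s\le s$. Both $\ell$ and $s$ are powers of two, so $J$ is an integer.

Let $t=s+j\ell$. By (3) and (7), every partial sum of $\delta_k\xi_k$ in this window has norm at most
$$6\delta_s\sqrt{\ell\log s}\le\eta A\ell\delta_s/4\le\eta h_j/2 .$$
By (8), the entries of $p_k$ differ by at most $(2D+2)A$, which therefore bounds $\|L_kp_k\|$. From (2),

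$$\|x_k-x_t\|+vh_j\le Gh_j\qquad(t\le k\le t+\ell).\tag{14}$$

This proves (10).

We have $|u_k-u_t|\le vh_j$ and $\sigma\le A$. So (5) and (14) give $\|p_k-p_t\|\le3AGh_j/\sigma$ within the window. Consequently,
$$\Big\|\sum_{k=t}^{t+\ell-1}\delta_kL_k(p_k-p_t)\Big\|\le\frac{6Gh_j^2}\sigma\le\frac{\eta h_j}2 .$$

Let $\hat L_j$ be the weighted average of the $L_k$ over the window. It has gap $1/n$ by Lemma 3.1(a). Sum (2) over the window and use $p_t=\theta\mathbf 1+A\phi_j(z_j)$. This gives (9) with $\|\zeta_j\|\le\eta$. ∎
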